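# Dimension-Free Certificates for Non-Convex Optimization without the $F$-norm Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GloptiNets certificate of Beugnot, Mairal and Rudi bounds the minimum of a function on the torus from below by sampling the Fourier coefficients of a residual. However many samples are drawn, it loses the $\ell_1$ norm of these coefficients, which can be exponentially larger than the $L_\infty$ norm of the residual. We remove this loss for the Bessel kernel used by GloptiNets. We define a hierarchy of certificates whose first level is theirs, and whose higher levels use frequencies tied by linear relations. The excess loss tends to zero at a polynomial rate that depends on neither the dimension nor the kernel parameters. As a result, the global minimum of any function in the unit ball of the associated Hilbert space can be located within $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ Fourier coefficients. For fixed $\epsilon$, the running time is linear in the dimension. It is exponential in a power of $1/\epsilon$, which is unavoidable under the exponential time hypothesis.

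## 1 Introduction

Let $f$ be a smooth function on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, with minimum $f_\star$. A local solver quickly returns a candidate $\hat x$, but gives no control on $f(\hat x)-f_\star$. A *certificate* is a computable lower bound on $f_\star$ that holds with probability $1-\delta$.

Beugnot, Mairal and Rudi [1] obtain one by fitting a non-negative model $g$ to $f-c$, typically with $c=f(\hat x)$. They bound the residual $u=f-c-g$ by $\|u\|_F=\sum_\omega|\hat u_\omega|$, and estimate this norm from $N$ independent frequencies $\omega_i$ of law $\lambda$. Their main result [1, Theorem 3] is that, with probability $1-\delta$,
$$
f_\star\ \ge\ c-\mathrm{MoM}_\delta\big(|\hat u_{\omega_i}|/\lambda_{\omega_i}\big)-4\sqrt2\,\|u\|_{\mathcal H}\sqrt{\frac{\log(1/\delta)}{N}},\tag{1}
$$
where $\mathrm{MoM}_\delta$ is a median of means and $\|u\|_{\mathcal H}^2=\sum_\omega|\hat u_\omega|^2/\lambda_\omega$.

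As $N$ grows, the right-hand side tends to $c-\|u\|_F$. The argument only requires subtracting
$$
D(u)=\max\{0,-\min u\}\ \le\ \|u\|_{L_\infty}.
$$
The gap between the $F$-norm and the $L_\infty$ norm is noted in [1, Section 2.2] and left unquantified. It has two consequences: *(a)* a model that fits $f-c$ uniformly need not give a good certificate, and *(b)* for some functions, no model of subexponential size does.

We close this gap using the same information on $f$, namely its Fourier coefficients and a bound on a Hilbert norm. Our contributions are the following.

- For the Bessel distribution $\lambda$ of [1], we give a certificate of the form (1) at each level $t=1,2,4,6,\dots$, with $\|u\|_F$ replaced by a quantity $\Phi_t(u)\le\|u\|_F$. Level one is exactly (1) (Theorem 1).
- Our main result (Theorem 2) is that, for even $t$ and an absolute constant $C$,
$$\Phi_t(u)\le D(u)+C\,\|u\|_{\mathcal H}\,t^{-1/4}\log^{5/4}t .$$
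- We deduce that $\tilde O(\epsilon^{-18})\log(1/\delta)$ Fourier coefficients determine $f_\star$ within $\epsilon\|f\|_{\mathcal H}$, in every dimension and without training a model (Corollary 1). Here $\tilde O$ hides powers of $\log(1/\epsilon)$. In contrast, (1) can have cost $e^{\Omega(d)}$ at accuracy $1/2$ (Proposition 3).
- We prove that removing the gap forces a restriction on $\lambda$, a rate slower than $N^{-1/2}$ and, under the exponential time hypothesis, a running time exponential in a power of $1/\epsilon$ (Proposition 4).

### 1.1 Previous work

**Sum-of-squares certificates.** Lasserre's hierarchy [3] and its trigonometric version [4] certify polynomials through semidefinite programs whose size grows with the dimension. The $F$-norm certificate is due to Woodworth, Bach and Rudi [2], who evaluate it by truncation or by Hoeffding's inequality [2, Theorem 11]. They also show that the $F$-norm is the best of a family of weighted Hilbert norms. The bound (1) improves the estimation of this norm and keeps it as the target. Kunsch [5] obtains uniform approximation in periodic Hilbert spaces from random linear measurements. Their number grows with $d$, and each involves all Fourier coefficients. We know of no earlier certificate that reaches $f_\star$ from a dimension-free number of coefficients.

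**Property testing.** Minimizing $u$ amounts to finding the largest correlation of $-\hat u_\omega/\lambda_\omega$ with a character of $\mathbb Z^d$ under $\lambda$. Querying many sums from one random pool is an idea of hypergraph linearity tests [6]. Khot and Mittal [7] study tests that detect correlation with a character under biased measures. Under the Gaussian measure, De, Mossel and Neeman [8] estimate the best correlation with smooth low-dimensional functions. Their cost depends on a smoothness parameter that is unbounded over the set of characters.

Proposition 1 below is a subsampling theorem for dense constraint satisfaction problems [9], for which polynomial dependence on the arity was obtained by Bernasconi et al. [10]. We prove the version we need, for square-integrable payoffs, with the conditioning technique of [11, 12].

**Testing quantum states.** Dimension-free tests were recently found for coherent states [13, 14, 15], as was a fully tolerant test for product states [16]. Lemma 1 expresses the soundness of the two-copy test for coherent states [13, 15], and we claim no novelty for it. These tests act on copies of a state and compare it with all coherent or product states. Our problem offers only coordinate queries, and asks for a signed correlation with the much smaller family of characters.

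## 2 Computing certificates with dependent frequencies

Fix any $s\in(0,\infty)^d$. As in [1, Algorithm 1], we take $\lambda=\lambda^s$, where
$$
\lambda^s_\omega=\prod_{\ell=1}^d e^{-2s_\ell}I_{|\omega_\ell|}(2s_\ell),\qquad\omega\in\mathbb Z^d,
$$
and $I_k$ is the modified Bessel function. Let $\mathcal H$ be the space of real functions with $\|u\|_{\mathcal H}<\infty$. Throughout, $C$ denotes an absolute constant whose value may change.

Under $\lambda^s$ the coordinates are independent, and $\omega_\ell$ is the difference of two independent Poisson variables of mean $s_\ell$. Hence any signed sum of $t$ independent draws from $\lambda^{s/t}$ has law $\lambda$.

For $u\in\mathcal H$, put $a(\omega)=-\hat u_\omega/\lambda_\omega$ and $\chi_x(\omega)=e^{2\pi\mathrm i\,\omega\cdot x}$. Then $a(-\omega)=\overline{a(\omega)}$, and under $\lambda$,
$$
\mathbb E[a\chi_x]=-u(x),\qquad\mathbb E|a|=\|u\|_F,\qquad\mathbb E|a|^2=\|u\|_{\mathcal H}^2.\tag{2}
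$$

### 2.1 A hierarchy of certificates

The $F$-norm lets each frequency choose its own phase. At a point $x$ of the torus, the phases $\omega\cdot x$ respect every linear relation between frequencies. We therefore draw frequencies that satisfy many relations, and impose these relations on the phases.

**Definition 1 (Batch of level $t$).** Let $t$ be $1$ or a positive even integer, and set $m=t^4$ and $b=\lceil t^{9/2}\rceil$. Draw independently

- a pool $\gamma_1,\dots,\gamma_m$ from $\lambda^{s/t}$;
- patterns $\sigma_1,\dots,\sigma_b$, uniform among the vectors of $\{-1,0,1\}^m$ with exactly $t$ non-zero entries.

With $\omega_i=\sum_j\sigma_{ij}\gamma_j$, define
$$
Z=\max_{y\in\mathbb T^m}\ \frac1b\sum_{i=1}^b\operatorname{Re}\big[a(\omega_i)e^{2\pi\mathrm i\,\sigma_i\cdot y}\big],\qquad\Phi_t(u)=\mathbb EZ.\tag{3}
$$

A batch reads $b$ Fourier coefficients, and the size of problem (3) does not depend on $d$. For $t=1$ we have $Z=|\hat u_\omega|/\lambda_\omega$ with $\omega\sim\lambda$.

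**Theorem 1 (Certificate of level $t$).** *Let $c\in\mathbb R$, $g\ge0$ and $u=f-c-g\in\mathcal H$. Then*
$$
-\min u\ \le\ \Phi_t(u)\ \le\ \|u\|_F.\tag{4}
$$
*Let $K$ be a positive integer, $\delta=e^{-K/8}$, and $N$ a multiple of $K$. Split $N$ independent copies of $Z$ into $K$ equal groups, and let $\mathrm{MoM}_\delta(Z)$ be the median of the group means. Set*
$$
r_N=4\sqrt2\,\|u\|_{\mathcal H}\sqrt{\frac{\log(1/\delta)}{tN}}.
$$
*With probability at least $1-\delta$ we have $|\mathrm{MoM}_\delta(Z)-\Phi_t(u)|\le r_N$, and therefore*
$$
f_\star\ \ge\ c-\mathrm{MoM}_\delta(Z)-r_N\ \ge\ c-\Phi_t(u)-2r_N.\tag{5}
$$

*Proof.* Given the patterns, each $\omega_i$ has law $\lambda$. Choosing $y_j=\gamma_j\cdot x$ in (3) and using (2) gives $\mathbb EZ\ge-u(x)$ for every $x$. Also $Z\le\frac1b\sum_i|a(\omega_i)|$, whose mean is $\|u\|_F$. This proves (4).

We next show that $\operatorname{Var}Z\le\|u\|_{\mathcal H}^2/t$. For $t=1$ this follows from (2). For $t\ge2$ we use the Efron–Stein inequality [17]: $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z^{(k)})^2$ whenever $Z^{(k)}$ does not depend on the $k$-th independent variable.

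To remove $\sigma_i$, delete term $i$ from (3). This changes $Z$ by at most $|a(\omega_i)|/b$. To remove $\gamma_j$, delete the $B_j$ terms with $\sigma_{ij}\ne0$. Given the patterns, this change has $L_2$ norm at most $B_j\|u\|_{\mathcal H}/b$. Since $B_j$ is binomial with parameters $b$ and $t/m$,
$$
\operatorname{Var}Z\le\Big(\frac1b+\frac{t^2}m+\frac tb\Big)\|u\|_{\mathcal H}^2\le\frac2{t^2}\|u\|_{\mathcal H}^2\le\frac1t\|u\|_{\mathcal H}^2.
$$

By Chebyshev's inequality, each group mean is within $2\|u\|_{\mathcal H}\sqrt{K/(tN)}=r_N$ of $\Phi_t(u)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-K/8}$. Finally, $f\ge c+u$ and (4) give $f_\star\ge c-\Phi_t(u)$, and (5) follows. ∎

### 2.2 Closing the $F$-norm gap

**Theorem 2 (Dimension-free tightness).** *There is an absolute constant $C$ such that, for all $d\ge1$, $s\in(0,\infty)^d$, $u\in\mathcal H$ and even $t\ge2$,*
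$$
\Phi_t(u)\ \le\ D(u)+C\,\|u\|_{\mathcal H}\,\frac{\log^{5/4}t}{t^{1/4}}.
$$

The proof goes through an intermediate quantity. Call $h:\mathbb Z^d\to\mathbb C$ a *labeling* if $|h|\le1$ and $h(-\gamma)=\overline{h(\gamma)}$. With $\gamma_1,\dots,\gamma_t$ independent of law $\lambda^{s/t}$, set
$$
V_t(u)=\sup_{h\text{ labeling}}\ \mathbb E\Big[a(\gamma_1+\dots+\gamma_t)\prod_{j=1}^th(\gamma_j)\Big].\tag{6}
$$
These expectations are real by symmetry.

**Proposition 1 (From a finite pool to a labeling).** *For even $t$, $\ \Phi_t(u)\le V_t(u)+C\|u\|_{\mathcal H}\,t^{-1/4}\log^{1/2}t$.*

**Proposition 2 (From a labeling to the torus).** *For even $t$, $\ V_t(u)\le D(u)+C\|u\|_{\mathcal H}\,t^{-1/4}\log^{5/4}t$.*

Theorem 2 follows by combining the two propositions, which are proved in Appendices A and B. The second one is the main step. A labeling that is far from every signed character contributes almost nothing to (6). A labeling that is close to one behaves like a point of the polydisc $\{|z_\ell|\le1\}$, and a maximum principle moves that point to the torus.

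## 3 Algorithm and implementation

### 3.1 Evaluating a batch

For even $t$, let $q=t^2$, and let $Z^{\rm grid}$ be the maximum in (3) over the grid $\mathcal Y=(q^{-1}\mathbb Z/\mathbb Z)^m$. Rounding $y$ to the grid changes $\sigma_i\cdot y$ by at most $t/(2q)$. Hence
$$
0\le Z-Z^{\rm grid}\le\frac\pi{tb}\sum_i|a(\omega_i)|,\qquad\mathbb E[Z-Z^{\rm grid}]\le\frac\pi t\|u\|_{\mathcal H}.\tag{7}
$$

**Remark 1 (Cheaper evaluations).** The median of means is monotone. The lower bound on $f_\star$ in (5) thus remains valid if each $Z$ is replaced by any upper bound, such as a semidefinite relaxation of (3).

### 3.2 The algorithm

Theorems 1 and 2 apply to any model $g$, and a model that reduces $\|u\|_{\mathcal H}$ reduces both error terms. The trivial model is already enough to locate the minimum.

> **Algorithm 1.** *Input:* the Fourier coefficients of $f$, an even level $t$, a probability $\delta$.
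> 1. Set $c=\hat f_0$, $g=0$ and $u=f-\hat f_0$.
> 2. Draw $\lceil8\log(1/\delta)\rceil$ independent batches of level $t$, and compute $Z^{\rm grid}$ for each.
> 3. Return $\tilde f=\hat f_0-\operatorname{median}(Z^{\rm grid})$.

**Corollary 1 (Two-sided certificate).** *Let $f\in\mathcal H$ and $\epsilon,\delta\in(0,1/2)$. For a level $t=O(\epsilon^{-4}\log^5(1/\epsilon))$ depending only on $\epsilon$, Algorithm 1 satisfies*
$$
|\tilde f-f_\star|\le\epsilon\|f\|_{\mathcal H}\quad\text{with probability at least }1-\delta.
$$
*It reads $\tilde O(\epsilon^{-18})\log(1/\delta)$ coefficients, at frequencies chosen independently of $f$. Counting a Poisson draw or a coefficient query as one operation, it runs in time $\big(d\,\mathrm{poly}(1/\epsilon)+\exp\tilde O(\epsilon^{-16})\big)\log(1/\delta)$. No constant depends on $d$ or $s$.*

*Proof.* Here $\|u\|_{\mathcal H}\le\|f\|_{\mathcal H}$. Since $u$ has mean zero, $D(u)=-\min u=\hat f_0-f_\star$. By the variance bound in the proof of Theorem 1 and by (7), each of the events
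$$
|Z-\Phi_t(u)|\le3\|u\|_{\mathcal H}/\sqrt t,\qquad Z-Z^{\rm grid}\le9\pi\|u\|_{\mathcal H}/t
$$
has probability at least $8/9$. When both hold, (4) and Theorem 2 give
$$
|\hat f_0-Z^{\rm grid}-f_\star|\le C\|f\|_{\mathcal H}\,t^{-1/4}\log^{5/4}t\le\epsilon\|f\|_{\mathcal H}.
$$
Hoeffding's inequality transfers this bound to the median. Each batch reads $\lceil t^{9/2}\rceil$ coefficients, and its grid has $t^{2t^4}$ points. ∎

## 4 Comparison with the $F$-norm certificate

One might hope to close the gap in (1) by training $g$ better. The next example rules this out. A model of [1] with $M$ anchors has the form $g(x)=\sum_{i,j\le M}A_{ij}k(x,z_i)k(x,z_j)$, where $A\succeq0$ and $k$ is a tensor-product kernel.

**Proposition 3 (Exponential cost of level one).** *Let $d$ be even and let all $s_\ell$ equal $s_0$. There are $\rho<1$, depending only on $s_0$, and a function $f$ with $\|f\|_{\mathcal H}=\|f\|_F=1$ and $\|f\|_{L_\infty}\le\rho^{d/2}$, such that the following holds. For every $c$ and every model $g\in\mathcal H$ with $M$ anchors, if*
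$$(M+1)(1+\sqrt N)\le\tfrac12\rho^{-d/2},$$
*then the right-hand side of (1) is at most $c-1/2$ with probability at least $1-\delta$.*

*Proof.* Write $\omega=(\omega',\omega'')\in\mathbb Z^{d/2}\times\mathbb Z^{d/2}$ and take $\hat f_\omega=(-1)^{\omega'\cdot\omega''}\lambda_\omega$. Then $\|f\|_{\mathcal H}=\|f\|_F=1$. To $v\in\mathcal H$ associate the matrix $T_v=(\hat v_\omega/\sqrt{\lambda_\omega})_{\omega',\omega''}$. This is an isometry into the Hilbert–Schmidt matrices.

Let $p_0$ and $p_1$ be the probabilities that $\omega_1$ is even and odd. Up to a null block, $T_f$ is unitarily equivalent to the $(d/2)$-th tensor power of
$$
\begin{pmatrix}p_0&\sqrt{p_0p_1}\\ \sqrt{p_0p_1}&-p_1\end{pmatrix}.
$$
This matrix has Frobenius norm one and rank two, so its operator norm $\rho$ is less than one. Each value $f(x)$ is the bilinear form of $T_f$ at two unit vectors. Hence $\|f\|_{L_\infty}\le\rho^{d/2}$.

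The matrix $T_{c+g}$ has rank at most $M^2+1$ and Hilbert–Schmidt norm at most $1+\|u\|_{\mathcal H}$. Therefore
$$
\|u\|_F\ge\langle u,f\rangle_{\mathcal H}=1-\langle c+g,f\rangle_{\mathcal H}\ge1-(M+1)(1+\|u\|_{\mathcal H})\rho^{d/2}.
$$
If $\|u\|_{\mathcal H}\le\sqrt N$, then $\|u\|_F\ge1/2$, and Theorem 1 with $t=1$ gives $\mathrm{MoM}_\delta+r_N\ge1/2$ with probability at least $1-\delta$. Otherwise $r_N\ge2$ and $\mathrm{MoM}_\delta\ge0$. ∎

For this function, every candidate $\hat x$ is optimal within $2\rho^{d/2}$. With $c=f(\hat x)$, the bound (1) needs exponentially many anchors or samples to certify an error below $1/2$. Corollary 1 certifies an error of $2\epsilon+2\rho^{d/2}$ from a number of coefficients independent of $d$.

## 5 Limitations

The improvement has three costs.

- The bound (1) holds for any distribution $\lambda$, whereas our higher levels use the Bessel distribution.
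- Our error decreases more slowly than the inverse square root of the number of coefficients read.
- Solving (3) on the grid takes time exponential in a power of $1/\epsilon$.

None of these can be avoided altogether. Say that a randomized, possibly adaptive algorithm has *accuracy $\epsilon$ for $\lambda$* if, for every real $f$ with $\sum_\omega|\hat f_\omega|^2/\lambda_\omega\le1$, it returns $f_\star$ within $\epsilon$ with probability at least $2/3$.

**Proposition 4 (Lower bounds).**

*(a) For every $N$, there are a dimension $d$ and a distribution $\lambda$ on $\mathbb Z^d$ for which $N$ coefficients do not suffice for accuracy $1/3$.*

*(b) Let $\epsilon\le1/5$. For the Bessel distribution with $s_\ell=1/d$ and $d$ large enough, accuracy $\epsilon$ requires more than $\epsilon^{-3}/2500$ coefficients.*

*(c) Under the randomized exponential time hypothesis, there is no $\vartheta<2$ such that accuracy $\epsilon$ for the Bessel distributions with $s_\ell=1/d$ can be reached in time $\mathrm{poly}(d)\exp(O(\epsilon^{-\vartheta}))$.*

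*Proof.* Given a graph on $\{1,\dots,d\}$ with edge set $E$, signs $\varsigma_{ij}$ and $\alpha>0$, let
$$
f(x)=-\alpha\sum_{ij\in E}\varsigma_{ij}\cos(2\pi x_i)\cos(2\pi x_j).
$$
Its non-zero coefficients equal $-\alpha\varsigma_{ij}/4$, at the frequencies $\pm\mathbf e_i\pm\mathbf e_j$ with $ij\in E$. A query therefore concerns at most one pair $ij$. The minimum is attained with all cosines equal to $\pm1$.

We compare two laws for the signs. If $\varsigma_{ij}=v_iv_j$ with $v$ uniform in $\{\pm1\}^d$, then $f_\star=-\alpha|E|$. If the signs are independent and uniform, Hoeffding's inequality and a union bound give $f_\star\ge-2\alpha\sqrt{d|E|}$ with probability at least $1-e^{-d}$. The two laws agree on every forest. The two runs of an algorithm can thus be coupled to coincide until the edges it has found contain a cycle.

(a) Take a graph of girth larger than $N$ with $|E|\ge100d$. Let $\lambda$ be uniform on the $4|E|$ frequencies above, and let $\alpha=1/|E|$. Then $f$ has norm one and the two runs coincide. Yet $f_\star=-1$ under the first law, and $f_\star\ge-1/5$ with probability at least $1-e^{-d}$ under the second.

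(b) For $s_\ell=1/d$ we have $\lambda_{\pm\mathbf e_i\pm\mathbf e_j}\ge e^{-2}d^{-2}$, so
$$
\|f\|_{\mathcal H}\le\tfrac e2\,\alpha d\sqrt{|E|}.\tag{8}
$$
Include each edge independently with probability $p=25\epsilon^2$, and take $\alpha=1/(d^2\sqrt p)$. As $d\to\infty$, the bound (8) tends in probability to $e/\sqrt8<1$. The minimum tends in probability to $-5\epsilon/2$ under the first law and to $0$ under the second.

We may assume that exactly $N$ distinct pairs are queried. The number $J$ of edges found is then binomial with parameters $N$ and $p$. A query can close a cycle only if both its endpoints belong to edges already found. There are at most $2J^2$ such queries, and each finds an edge with probability $p$ given the past. For $N\le p^{-3/2}/20=\epsilon^{-3}/2500$, a cycle is found with probability at most $2p(p^2N^2+pN)<0.11$. Accuracy $\epsilon$ would require the runs to differ with probability at least $1/3-o(1)$.

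(c) We use the following standard consequence of sparsification, quasi-linear PCPs and the reduction to Max-Cut [18, 19, 20]. Under the hypothesis, there is $\beta_0>0$ such that, for every $\vartheta'<1$, the maximum cut cannot be estimated within $\beta_0|E|$ in randomized time $\exp(O(|E|^{\vartheta'}))$.

Take a graph without isolated vertices, so that $d\le2|E|$. Set $\varsigma_{ij}=-1$ and $\alpha=|E|^{-3/2}/3$. Then $\|f\|_{\mathcal H}\le1$ by (8), and $f_\star=\alpha(|E|-2\,\mathrm{maxcut})$. Accuracy $\epsilon=\beta_0|E|^{-1/2}/2$ would give such an estimate in time $\exp(O(|E|^{\vartheta/2}))$. ∎

The exponents do not match: we have $18$ against $3$ for the number of coefficients, and $16$ against $2$ in the running time. Our constants are also large, and we do not claim that Algorithm 1 is practical.

## 6 Conclusion

The $F$-norm certificate is the first level of a hierarchy that converges to the exact bound, uniformly in the dimension and in the parameters of the Bessel kernel. In particular, a uniformly accurate model yields an accurate certificate at a level that depends only on the target accuracy and on the Hilbert norm of the residual. The optimal exponents remain open, as does the quality of polynomial-time relaxations of (3).

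## A From a finite pool to a labeling

We prove Proposition 1. By homogeneity, assume $\|u\|_{\mathcal H}=1$.

**Averaging over the patterns.** For a pool $\Gamma=(\gamma_j)$, define
$$
P_\Gamma(y)=\mathbb E_\sigma\operatorname{Re}\Big[a\Big(\sum_j\sigma_j\gamma_j\Big)e^{2\pi\mathrm i\,\sigma\cdot y}\Big],
$$
where $\sigma$ is a uniform pattern. Given $\Gamma$, the objective in (3) is an average of $b$ independent terms of mean $P_\Gamma(y)$. Symmetrization and the sub-Gaussian maximal inequality [17] bound its expected maximal excess over $P_\Gamma$ on $\mathcal Y$ by
$$
\frac2b\sqrt{2\log|\mathcal Y|}\ \mathbb E\Big(\sum_i|a(\omega_i)|^2\Big)^{1/2}\le2\sqrt{\frac{2m\log q}b}.
$$
Together with (7), this gives
$$
\Phi_t(u)\le\mathbb E\max_{y\in\mathcal Y}P_\Gamma(y)+Ct^{-1/4}\log^{1/2}t.\tag{9}
$$

Let $y$ be uniform among the maximizers of $P_\Gamma$ on $\mathcal Y$, and put $W_j=(\gamma_j,y_j)$. The law of $(W_1,\dots,W_m)$ is invariant under permutations and under each sign change $W_j\mapsto-W_j$. Hence
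$$
\mathbb E\max_{\mathcal Y}P_\Gamma=\mathbb E\Psi,\qquad\Psi=\operatorname{Re}\big[a(\gamma_1+\dots+\gamma_t)e^{2\pi\mathrm i(y_1+\dots+y_t)}\big].
$$

**Conditioning on part of the pool.** Write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $[t]=\{1,\dots,t\}$. Let $\varphi(r)=\mathsf H(y_1\mid\gamma_1,W_S)$, where $S$ is any set of $r$ indices other than $1$. This function is non-increasing with values in $[0,\log q]$.

Put $R=\lceil t^{3/2}\rceil$, and note that $Rt\le m/2$. By the pigeonhole principle, some $r\in\{0,t,\dots,(R-1)t\}$ satisfies
$$\varphi(r)-\varphi(r+t)\le(\log q)/R.$$
Fix a set $S$ of this size, disjoint from $[t]$. We have $r\le t^{5/2}$.

Let $\mathsf P$ be the law of $(W_S,W_1,\dots,W_t)$. Define a second law $\mathsf Q$ in three steps:

1. Draw $W_S$ from its marginal.
2. Draw $\gamma_1,\dots,\gamma_t$ from $\lambda^{s/t}$, independently of each other and of $W_S$.
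3. Draw each $y_j$ independently from $\mathsf P(y_j\in\cdot\mid\gamma_j,W_S)$, using the uniform law when the conditioning event has probability zero.

Then
$$
\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathsf I(\gamma_{[t]};W_S)+t\varphi(r)-\mathsf H(y_{[t]}\mid\gamma_{[t]},W_S).
$$
By the chain rule, and since conditioning reduces entropy, the last entropy is at least $t\varphi(r+t-1)\ge t\varphi(r+t)$. The last two terms thus contribute at most $t^{-1/2}\log q$.

For the first term, split the complement of $S$ into $(m-r)/t\ge t^3/2$ blocks of size $t$. The $\gamma_j$ are independent, so mutual information is superadditive over these blocks. By exchangeability,
$$
\frac{t^3}2\,\mathsf I(\gamma_{[t]};W_S)\le\mathsf I(\gamma_{S^c};W_S)=\mathsf I(\gamma_{S^c};y_S\mid\gamma_S)\le r\log q.
$$
Altogether, $\mathrm{KL}(\mathsf P\|\mathsf Q)\le3t^{-1/2}\log q$.

**Changing the law.** Under both laws, $\gamma_1+\dots+\gamma_t$ has law $\lambda$, so $\Psi$ has second moment at most one. Writing $\mathsf P-\mathsf Q=(\sqrt{\mathsf P}-\sqrt{\mathsf Q})(\sqrt{\mathsf P}+\sqrt{\mathsf Q})$ and applying Cauchy–Schwarz gives
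$$
|\mathbb E_{\mathsf P}\Psi-\mathbb E_{\mathsf Q}\Psi|\le2\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2\le2\sqrt{\mathrm{KL}(\mathsf P\|\mathsf Q)}\le Ct^{-1/4}\log^{1/2}t.
$$
For each value of $W_S$, the function $h(\gamma)=\mathbb E_{\mathsf P}[e^{2\pi\mathrm iy_1}\mid\gamma_1=\gamma,W_S]$ is a labeling, by invariance under $W_1\mapsto-W_1$. Moreover, $\mathbb E_{\mathsf Q}[\Psi\mid W_S]$ is the expectation in (6) for this $h$. Thus $\mathbb E_{\mathsf Q}\Psi\le V_t(u)$, and (9) completes the proof. ∎

## B From a labeling to the torus

### B.1 Poisson variables and the Fock space

Let $p$ range over $\{\pm1,\dots,\pm d\}$ and set $\nu_{\pm\ell}=s_\ell/t$. Let $n=(n_p)$ have independent Poisson coordinates of means $\nu_p$. Then $\gamma(n)=(n_\ell-n_{-\ell})_\ell$ has law $\lambda^{s/t}$. We view functions on $\mathbb Z^d$ as functions of $n$ through this map. We write $z^n=\prod_pz_p^{n_p}$ and $|z|_\nu^2=\sum_p\nu_p|z_p|^2$, and use the identities
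$$
\mathbb Ez^n=\exp\sum_p\nu_p(z_p-1),\qquad\mathbb E[n_ph(n)]=\nu_p\,\mathbb Eh(n+\mathbf e_p).
$$

For independent Poisson vectors $n^1,\dots,n^k$, possibly of different means, define
$$
(h_1*\dots*h_k)(n)=\mathbb E\Big[\prod_jh_j(n^j)\ \Big|\ \sum_jn^j=n\Big].
$$
This operation is associative, and it satisfies $\|h_1*\dots*h_k\|\le\prod_j\|h_j\|$ in the respective $L_2$ norms. The expectation in (6) equals $\mathbb E[a\,h^{*t}]$, taken at mean $t\nu$.

The Fock space $\mathcal F_k$ consists of the entire functions $G=\sum_\alpha c_\alpha\zeta^\alpha$ on $\mathbb C^k$ with finite norm
$$
\|G\|^2=\sum_\alpha\alpha!\,|c_\alpha|^2=\pi^{-k}\int|G(\zeta)|^2e^{-|\zeta|^2}\,\mathrm d\zeta.
$$
We use the classical Fock representation of Poisson functionals [21], in the form
$$
(\mathcal B_\nu h)(\zeta)=\mathbb E[h\,\mathcal E_\zeta],\qquad\mathcal E_\zeta(n)=\prod_p\big(1+\zeta_p/\sqrt{\nu_p}\big)^{n_p}e^{-\sqrt{\nu_p}\,\zeta_p}.
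$$
This map is unitary onto $\mathcal F_{2d}$. Indeed, it sends $\mathcal E_w$ to $e^{w\cdot\zeta}$, and both families have dense span and Gram kernel $e^{w\cdot\overline{w'}}$. The constant term of $\mathcal B_\nu h$ is $\mathbb Eh$, and the coefficient of $\zeta_p$ is $\mathbb E[h\,(n_p-\nu_p)]/\sqrt{\nu_p}$.

When the $k$ vectors all have mean $\nu$, the definitions give
$$
\mathcal B_{k\nu}(h_1*\dots*h_k)(\zeta)=\prod_j(\mathcal B_\nu h_j)(\zeta/\sqrt k).\tag{10}
$$
Consequently, for all $G_1,\dots,G_k\in\mathcal F_{2d}$,
$$
\Big\|\prod_{j=1}^kG_j(\cdot/\sqrt k)\Big\|\le\prod_{j=1}^k\|G_j\|.\tag{11}
$$
We also need the following strengthening for two equal factors. A proof is included in Appendix C.

**Lemma 1 (Two-copy stability).** *For $G\in\mathcal F_k$, let $\kappa(G)=\max_\zeta|G(\zeta)|e^{-|\zeta|^2/2}$. Then*
$$
\|G(\cdot/\sqrt2)^2\|^2\le\tfrac{59}{60}\|G\|^4+\tfrac1{60}\kappa(G)^4.
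$$

### B.2 Labelings far from every character

For a labeling $h$, define $\eta(h)=1-\max_x|\mathbb E[h\overline{\chi_x}]|\in[0,1]$, with expectation at mean $\nu$.

**Lemma 2 (Decay).** *For even $t$, $\ \|h^{*t}\|\le\exp(-t\,\eta(h)/8160)$.*

*Proof.* For $z\in\mathbb C^{2d}$, let $e_z=z^n/\|z^n\|$. Direct computation gives
$$
|\langle e_z,e_{z'}\rangle|=e^{-|z-z'|_\nu^2/2},\qquad\mathbb E|e_z|=\exp\Big(-\tfrac12\sum_p\nu_p(|z_p|-1)^2\Big).\tag{12}
$$
Write $\kappa(\mathcal B_\nu h)=\max_z|\langle h,e_z\rangle|=1-\beta$. We claim that $\eta(h)\le34\beta$.

We may assume $\beta\le1/8$. Take a maximizer $z$. For some $\theta$ of modulus one, $\|h-\theta e_z\|^2\le2\beta$. Since $|h|\le1$, we have $\mathbb E|e_z|\ge1-\beta$, so (12) gives
$$\sum_p\nu_p(|z_p|-1)^2\le4\beta.$$

Consider the isometry that exchanges $n_\ell$ and $n_{-\ell}$ for all $\ell$ and takes complex conjugates. It fixes $h$ and sends $e_z$ to $e_{z^*}$, where $z^*_p=\overline{z_{-p}}$. Hence $\|\theta e_z-\bar\theta e_{z^*}\|^2\le8\beta$, and so $|\langle e_z,e_{z^*}\rangle|\ge1-4\beta$. By (12), $|z-z^*|_\nu^2\le16\beta$.

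For $\ell>0$, put $z'_\ell=z_\ell/|z_\ell|$, or $1$ if $z_\ell=0$, and put $z'_{-\ell}=\overline{z'_\ell}$. Then $e_{z'}$ is a character $\chi_x$, and
$$
|z-z'|_\nu^2\le3\cdot4\beta+2\cdot16\beta=44\beta.
$$
By (12), $e_z$ is within $\sqrt{44\beta}$ of a unimodular multiple of $\chi_x$. So $h$ is within $\sqrt{65\beta}$ of such a multiple. As $\|h\|\ge1-\beta$, we get
$$2|\langle h,\chi_x\rangle|\ge(1-\beta)^2+1-65\beta,$$
which proves the claim.

Lemma 1 and (10) now give $\|h*h\|^2\le1-\beta/60\le1-\eta(h)/2040$. Finally, $\|h^{*t}\|\le\|h*h\|^{t/2}$. ∎

### B.3 Labelings close to a character

Lemma 2 is useless when $\eta(h)$ is of order $1/t$. In that range, replacing $h$ by the nearest character can change $h^{*t}$ by a constant. We instead build a bounded multiplicative function that has the same mean as $h$ and almost the same linear part.

**Lemma 3 (Multiplicative replacement).** *Let $h$ be a labeling with $\mathbb Eh=1-\eta$, where $\eta=\eta(h)$. There are $\beta\in[0,1]$ and $z\in[-1,1]^{2d}$ with $z_{-p}=z_p$ such that $\psi(n)=\beta z^n$ satisfies*
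$$
\|h^{*t}-\psi^{*t}\|\le C(1+\eta t)\,\eta^{1/4}.
$$

*Proof.* If $\eta=0$, then $h=1$ and we take $\psi=1$. Assume $\eta>0$.

**The linear part is real.** The real function $x\mapsto\mathbb E[h\overline{\chi_x}]$ is maximal at $0$. Its gradient vanishes there, so $\mathbb E[hn_\ell]=\mathbb E[hn_{-\ell}]$. These two numbers are also complex conjugates, hence real. Put $\phi=1-\operatorname{Re}h\in[0,2]$, so that $\mathbb E\phi=\eta$, and define
$$
\xi_p=\frac{\mathbb E[\phi\,(n_p-\nu_p)]}{\nu_p}=\mathbb E\phi(n+\mathbf e_p)-\eta.
$$
Then $\xi_{-p}=\xi_p\le2$, and the coefficient of $\zeta_p$ in $\mathcal B_\nu h$ is $-\sqrt{\nu_p}\,\xi_p$.

**Thresholding the linear part.** Let $\tau\ge0$ be the smallest number such that $\sum_p\nu_p(\xi_p-\tau)_+\le\eta$. Set
$$
\xi'=(\xi-\tau)_+,\qquad\theta=\xi-\xi'=\min(\xi,\tau),\qquad v=|\theta|_\nu.
$$
We show that
$$
v\le4\eta^{3/4}.\tag{13}
$$
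Let $L=\sum_p\theta_p(n_p-\nu_p)$. Either $\tau=0$ or $\sum_p\nu_p\xi'_p=\eta$. In both cases,
$$
\mathbb E[\phi L]=\sum_p\nu_p\xi_p\theta_p=v^2+\tau\sum_p\nu_p\xi'_p=v^2+\tau\eta.
$$
Thus $v^2=\mathbb E[\phi\,(L-\tau)]$.

We bound the upper tail of $L$ by the stopping argument of Hoffmann-Jørgensen [22]. Realize $L$ as the value at time $1$ of a compensated compound Poisson process. Its variance is $v^2$ and its jumps are at most $\tau$.

If $L>\tau+\rho$ with $\rho>0$, the process must cross the level $\rho/2$. It overshoots this level by at most $\tau$, so it must then gain more than $\rho/2$. The crossing has probability at most $4v^2/\rho^2$, by Kolmogorov's maximal inequality. Given the crossing, the gain has probability at most $4v^2/\rho^2$, by the strong Markov property and Chebyshev's inequality. Hence $\mathbb P(L>\tau+\rho)\le16v^4/\rho^4$.

Since $0\le\phi\le2$ and $\mathbb E\phi=\eta$,
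$$
v^2\le\int_0^\infty\mathbb E\big[\phi\,\mathbf 1_{L>\tau+\rho}\big]\,\mathrm d\rho\le\int_0^\infty\min\Big\{\eta,\frac{32v^4}{\rho^4}\Big\}\,\mathrm d\rho\le4\eta^{3/4}v.
$$
This proves (13).

**Defining $\psi$.** Take
$$
z_p=1-\xi'_p\in[-1,1],\qquad\beta=(1-\eta)\exp\sum_p\nu_p\xi'_p\ \le\ (1-\eta)e^\eta\le1.
$$
Then $|\psi|\le1$ and $\mathbb E\psi=1-\eta$. The coefficient of $\zeta_p$ in $\mathcal B_\nu\psi$ is $-(1-\eta)\sqrt{\nu_p}\,\xi'_p$.

Write $\mathcal B_\nu h=1-\eta+X$ and $\mathcal B_\nu\psi=1-\eta+Y$. The functions $X$ and $Y$ have no constant term, and their squared norms are at most $1-(1-\eta)^2\le2\eta$. We also have $|\xi'|_\nu^2\le2\sum_p\nu_p\xi'_p\le2\eta$. By (13), the linear part of $X-Y$ therefore has norm $|\theta+\eta\xi'|_\nu\le6\eta^{3/4}$. Dilation by $r\in(0,1]$ multiplies the part of degree $j$ by $r^j$, so
$$
\|X(r\cdot)\|,\ \|Y(r\cdot)\|\le r\sqrt{2\eta},\qquad\|(X-Y)(r\cdot)\|\le6r\eta^{3/4}+2r^2\sqrt{2\eta}.\tag{14}
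$$

**Comparing the powers.** First let $1\le j\le k\le1/\eta$. Write $X^j-Y^j$ as a telescoping sum of $j$ products, each containing one factor $X-Y$. Apply (11) with $j$ factors, and then (14) with $r=\sqrt{j/k}$. This gives
$$
\|(X^j-Y^j)(\cdot/\sqrt k)\|\le j\,(2\eta j/k)^{j/2}\big(5\eta^{1/4}+2\sqrt{j/k}\big).
$$
Now expand (10) by the binomial formula. Using $\binom kj\le k^j/j!$ and $(\eta k)^{j/2}\le\sqrt{\eta k}\le1$, we obtain
$$
\|h^{*k}-\psi^{*k}\|\le\sum_{j\ge1}\frac{j\,(2j)^{j/2}}{j!}\big(5\eta^{1/4}+2\sqrt{j\eta}\big)\le C\eta^{1/4}.
$$

Finally, split the $t$ factors into at most $1+2\eta t$ groups, each of size at most $1/\eta$. Replace $h$ by $\psi$ one group at a time. The other groups have norm at most one, so each replacement costs at most $C\eta^{1/4}$. ∎

### B.4 Returning to the torus

**Lemma 4 (Maximum principle).** *Let $n$ have mean $t\nu$. For $z\in\mathbb C^d$, set*
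$$
U(z)=\mathbb E\Big[a(\gamma(n))\prod_{\ell=1}^dz_\ell^{n_\ell}\,\overline{z_\ell}^{\,n_{-\ell}}\Big].
$$
*Then $U$ is real, and $U(z)\le D(u)$ whenever all $|z_\ell|\le1$.*

*Proof.* By Cauchy–Schwarz, the series and its derivatives converge locally uniformly. The function $U$ is real because $a(-\omega)=\overline{a(\omega)}$. Adding one to both $n_\ell$ and $n_{-\ell}$ leaves $\gamma(n)$ unchanged, so
$$
\partial_{z_\ell}\partial_{\bar z_\ell}U=s_\ell^2\,U.
$$
Suppose that the maximum of $U$ on the closed polydisc is positive. At a maximizer, the Laplacian in each variable $z_\ell$ is then positive, which forces $|z_\ell|=1$ for all $\ell$. At such a point, $U=-u(x)$ for some $x$, by (2). ∎

*Proof of Proposition 2.* Let $h$ be a labeling and $\eta=\eta(h)$. The correlations $\mathbb E[h\overline{\chi_x}]$ are real, so we can write $h=\pm\chi_xh'$, where $h'$ is a labeling with $\mathbb Eh'=1-\eta$ and $\eta(h')=\eta$.

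The sign disappears from (6) because $t$ is even. The character can be absorbed into $a$. This translates $u$, and changes neither $D(u)$ nor $\|u\|_{\mathcal H}$. We may therefore assume $\mathbb Eh=1-\eta$.

If $\eta t\ge2040\log t$, Lemma 2 and Cauchy–Schwarz give $\mathbb E[a\,h^{*t}]\le\|u\|_{\mathcal H}\,t^{-1/4}$. This suffices because $D(u)\ge0$.

Otherwise, take $\psi$ from Lemma 3. Since $\psi^{*t}(n)=\beta^tz^n$, Lemma 4 gives
$$\mathbb E[a\,\psi^{*t}]=\beta^tU(z_1,\dots,z_d)\le D(u).$$
Hence
$$
\mathbb E[a\,h^{*t}]\le D(u)+C\|u\|_{\mathcal H}(1+\eta t)\eta^{1/4}\le D(u)+C\|u\|_{\mathcal H}\,t^{-1/4}\log^{5/4}t.\qquad∎
$$

## C Two-copy stability

We prove Lemma 1 by induction on the number $k$ of variables, in the manner of the analysis of the product test in [23]. For $k=0$ the statement is an equality. Let $k\ge1$, and normalize $\|G\|=1$.

**Centering the first variable.** View $G$ as a function of its first variable with values in $\mathcal F_{k-1}$, and write $G(z)=\sum_jG_jz^j/\sqrt{j!}$. The function $Q(z)=\|G(z)\|^2e^{-|z|^2}$ is a continuous probability density for $\mathrm dz/\pi$, and it vanishes at infinity.

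The map $G(z)\mapsto G(z+z_0)e^{-z\bar z_0-|z_0|^2/2}$ translates the function $|G(\zeta)|^2e^{-|\zeta|^2}$. It therefore preserves $\|G\|$, $\kappa(G)$ and
$$
\|G(\cdot/\sqrt2)^2\|^2=(2/\pi)^k\int|G(\zeta)|^4e^{-2|\zeta|^2}\,\mathrm d\zeta.
$$
We may thus assume that $Q$ is maximal at $0$. Put $w=Q(0)=\|G_0\|^2$. Stationarity at $0$ gives $\langle G_1,G_0\rangle=0$.

**The loss in one variable.** On the Fock space in two variables with values in $\mathcal F_{k-1}\otimes\mathcal F_{k-1}$, define $(TA)(z)=A(z/\sqrt2,z/\sqrt2)$. This is a unitary change of variables followed by setting one variable to zero. Hence $P=T^*T$ is an orthogonal projection, and it fixes the constants.

Let $A(z,z')=G(z)\otimes G(z')$ and $\Delta=1-\|TA\|^2=\|(I-P)A\|^2$. We claim that
$$
\Delta\ge(1-w^2)/60.\tag{15}
$$
We have $\|TA\|^2=2\int Q^2\,\mathrm dz/\pi\le2w$, which proves (15) for $w\le0.49$. The case $w=1$ is trivial.

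For $0.49<w<1$, let $R=G-G_0$ and write $A=G_0\otimes G_0+X+Y$, where
$$
X=R(z)\otimes G_0+G_0\otimes R(z'),\qquad Y=R(z)\otimes R(z').
$$
Then $X\perp Y$, $\|X\|^2=2w(1-w)$ and $\|Y\|=1-w$. Since $\langle G_1,G_0\rangle=0$,
$$
\|PX\|^2=\sum_{j\ge1}2^{-j}\big(2w\|G_j\|^2+2|\langle G_j,G_0\rangle|^2\big)\le w(1-w)=\tfrac12\|X\|^2.
$$
Let $v$ be the unit vector along $(I-P)X$. Then $\langle X,v\rangle\ge\|X\|/\sqrt2$. As $X\perp Y$, Bessel's inequality gives $|\langle Y,v\rangle|\le\|Y\|/\sqrt2$. The vector $v$ is orthogonal to the range of $P$, so
$$
\sqrt\Delta\ge|\langle X+Y,v\rangle|\ge\sqrt{1-w}\,\Big(\sqrt w-\sqrt{(1-w)/2}\Big)\ge0.19\sqrt{1-w}.
$$
Since $1-w\ge(1-w^2)/2$, this proves (15).

**The induction step.** The function $G(\cdot/\sqrt2)^2$ is obtained by applying, to each coefficient of $TA$, the analogue of $T$ in the remaining variables. That map is a contraction. The constant coefficient of $TA$ is $G_0\otimes G_0$, and the other coefficients have total squared norm $1-\Delta-w^2$. By the induction hypothesis and (15),
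$$
\|G(\cdot/\sqrt2)^2\|^2\le\|G_0(\cdot/\sqrt2)^2\|^2+1-\Delta-w^2\le\tfrac{59}{60}w^2+\tfrac1{60}\kappa(G_0)^4+\tfrac{59}{60}(1-w^2).
$$
Since $\kappa(G_0)\le\kappa(G)$, the lemma follows. ∎
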